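# Sharp Particle Complexity of Derivative-Free Particle Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many particles the derivative-free Gaussian Fisher–Rao particle flow of Yi, Cortés, and Atanasov needs in order to avoid covariance collapse. We consider a standard Gaussian prior on $\mathbb R^n$ and log-concave likelihoods for which the posterior potential has Hessian between $I$ and $\kappa I$. With exact expectations, the flow keeps variance at least $1/\kappa$ in every direction. We allow its Gauss–Hermite particles to be replaced by any positive cubature rule that is exact on linear Gaussian models. We show that, with $n^{\varepsilon n/2}$ particles and $0<\varepsilon\le1$, the best possible guarantee on the time-averaged smallest variance tends to
$$\max\Big\{0,\ 1-\frac{1-1/\kappa}{\varepsilon}\Big\}.$$
The collapse threshold is therefore $n^{(1-1/\kappa+o(1))n/2}$ particles, which is superexponential for every $\kappa>1$. The lower bound rests on a Lipschitz flattening theorem for finite sets, proved by a multiscale entropy argument. The matching construction mixes product rules that resolve only a fraction of the coordinates finely.

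**Keywords:** Particle Flow, Fisher–Rao Gradient Flow, Cubature, Particle Degeneracy, Lower Bounds

## 1 Introduction

The goal of this work is to determine how far the number of particles in the variational particle flow of Yi et al. (2025) can be reduced. That method approximates a posterior $p(x|z)$ by a Gaussian whose parameters follow the Fisher–Rao gradient flow of the Kullback–Leibler (KL) divergence. On linear Gaussian models, it coincides up to a time change with the exact flow of Daum et al. (2010).

Its implementation has two ingredients. Stein's lemma turns the expected gradient and Hessian into expectations of function values. These are evaluated on Gauss–Hermite particles, which remain Gauss–Hermite particles when the flow transports them (Yi et al., 2025, Section 6). The resulting particle system needs neither derivatives nor resampling, and four points per coordinate gave stable propagation in two-dimensional experiments.

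In dimension $n$, this choice costs $4^n$ particles. The transport property, however, holds for any initial set of nodes, so one may hope that a better rule is both smaller and reliable. We show that, in the worst case, even $4^n$ particles are too few, however they are placed. We also identify the exact exponent that is needed.

### 1.1 Related Work

**Gaussian Variational Inference.** Lai and Chen (2026) prove global convergence of the Gaussian Fisher–Rao flow for smooth, strongly log-concave targets. Their guarantees use exact expectations or sampled gradients and Hessians. Park et al. (2026) prove query lower bounds for Gaussian variational inference that are nearly linear in the condition number. These results do not concern a fixed ensemble that observes only function values.

**Derivative-Free Updates.** Stein's lemma is combined with cubature by Barfoot et al. (2020) and Cao et al. (2024). Loss of positive definiteness is a recognized difficulty for natural-gradient updates. Che et al. (2025) and Zhang et al. (2026) address it by modifying the covariance update. Che et al. (2026) use an exponential integrator and prove convergence for Gaussian targets, and locally for well-separated mixtures. We are not aware of an earlier bound on the particle count that covers arbitrary rules.

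**Complexity of Integration.** Deterministic integration of functions with bounded second derivatives requires superexponentially many points (Hinrichs et al., 2016). Such bounds show that expectations are inaccurate, but inaccuracy does not imply collapse. For instance, replacing the expected Hessian by the Hessian at a single point never causes collapse in our setting.

**Lipschitz Maps and Entropy.** Flattening a thin set by a small Lipschitz perturbation is a theme of geometric measure theory, related to the converse of Rademacher's theorem (De Philippis and Rindler, 2016; Bate, 2020). We need a version for finite sets in growing dimension. Our proof borrows the selection of scales by entropy increments (Hochman, 2014), the use of a smoothed log-density as a test function (Polyanskiy and Wu, 2016), and the regularization of Lasry and Lions (1986).

### 1.2 Paper Contributions and Organization

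Our main contribution is the exact trade-off between the number of particles and the variance that the flow preserves. It consists of a lower bound for all positive rules that are exact on linear Gaussian models, and a rule that attains it.

Section 2 reviews the flow and two analytic tools. Section 3 proves the flattening theorem. Section 4 uses it to construct a log-concave likelihood that collapses a given rule. Section 5 constructs the matching rule, and Section 6 combines the two bounds.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\nabla\phi$ for the Jacobian of a map $\phi$. The symbols $G,G'$ denote standard Gaussian vectors, independent of each other and of all other variables. Mutual information and differential entropy are $\mathrm{MI}$ and $\mathrm{Ent}$. Asymptotic notation refers to $n\to\infty$ with the named constants fixed, and is uniform over rules, sets, and points.

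## 2 Background

We consider the following Bayesian estimation problem. A general Gaussian prior reduces to the standard one by an affine change of variables.

**Assumption 1 (Log-Concave Model).** *The prior is $\mathcal N(0,I)$ on $\mathbb R^n$ and $p(z|x)\propto e^{-\ell(x)}$, where $\ell\in C^\infty$ and $0\preceq\nabla^2\ell\preceq(\kappa-1)I$ for a fixed $\kappa>1$.*

### 2.1 Gaussian Fisher–Rao Particle Flow

We start the variational density $q_t=\mathcal N(\mu_t,\Sigma_t)$ at the prior. With exact expectations,
$$\frac{d}{dt}\Sigma_t^{-1}=I+\mathbb E_{q_t}[\nabla^2\ell]-\Sigma_t^{-1},$$
and therefore
$$\kappa^{-1}I\preceq\Sigma_t\preceq I\qquad\text{for all }t\ge0.\tag{1}$$
The posterior covariance obeys the same bounds, by the Cramér–Rao and Brascamp–Lieb inequalities.

To describe the derivative-free flow, we encode a rule with positive weights as a random vector.

**Definition 1 (Admissible Rule).** *An admissible rule is a random vector $\xi\in\mathbb R^n$ with finitely many values whose moments of total degree at most four agree with those of $\mathcal N(0,I)$. Its size is the number of values.*

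The Stein estimates of the expected gradient and Hessian of $f$ are $\mathbb E[\xi f(\xi)]$ and
$$H(f)=\mathbb E[(\xi\xi^\top-I)f(\xi)].$$
Admissibility is equivalent to both estimates being exact for all quadratic $f$. Tensor Gauss–Hermite rules with at least three points per coordinate are admissible.

Write $\|f\|_2^2=\mathbb E f(\xi)^2$. For symmetric $C$ we have $\mathbb E(\xi^\top C\xi-\operatorname{tr}C)^2=2\|C\|_F^2$, so the Cauchy–Schwarz inequality gives
$$\|\mathbb E[\xi f(\xi)]\|\le\|f\|_2,\qquad \|H(f)\|_F\le\sqrt2\,\|f\|_2.\tag{2}$$

The transported particles are $\mu_t+L_t\xi$, with $\Sigma_t=L_tL_t^\top$. Put $\ell_t(y)=\ell(\mu_t+L_ty)$. In the coordinate $y$, the function $\log q_t-\log p(\cdot,z)$ equals
$$V_t(y)=-\tfrac12\|y\|^2+\tfrac12\|\mu_t+L_ty\|^2+\ell_t(y)+\text{const}.$$
The equations of Yi et al. (2025, Section 6) read $\dot\mu_t=-L_t\mathbb E[\xi V_t(\xi)]$ and $\dot L_t=-\frac12L_tH(V_t)$. For an admissible rule, they become
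$$\dot\mu_t=-L_t\big(L_t^\top\mu_t+\mathbb E[\xi\ell_t(\xi)]\big),\qquad
\dot L_t=\tfrac12L_t\big(I-L_t^\top L_t-H(\ell_t)\big),\tag{3}$$
with $\mu_0=0$ and $L_0=I$. We will show that the best substitute for $1/\kappa$ in (1) is
$$b_*(\varepsilon,\kappa)=\max\Big\{0,\ 1-\frac{1-1/\kappa}{\varepsilon}\Big\}.$$

### 2.2 Gaussian Smoothing and Mutual Information

Let $P_r\chi(x)=\mathbb E\chi(x+rG)$, and define
$$\mathcal A(M,r)=\{P_r\chi:\ \chi:\mathbb R^n\to\mathbb R^n\text{ is }M\text{-Lipschitz}\},\qquad M\ge1.$$
This class is convex and contains the identity. It grows when $M$ increases or $r$ decreases.

**Lemma 2 (Regularity of Smoothed Maps).** *In any dimension, if $\chi$ is $M$-Lipschitz, then $J=\nabla P_r\chi$ satisfies $\|J\|\le M$ and $\|J(x)-J(y)\|_F\le M\|x-y\|/r$.*

*Proof.* Averaging preserves the Lipschitz constant. Integration by parts gives $J(x)=\mathbb E[\chi(x+rG)G^\top]/r$. Apply Bessel's inequality $\|\mathbb E[ZG^\top]\|_F^2\le\mathbb E\|Z\|^2$ to $Z=\chi(x+rG)-\chi(y+rG)$. ∎

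For a random vector $W\in\mathbb R^d$ with $N$ values, define
$$S_W(r)=\mathrm{MI}(W;W+rG).$$
This function is nonincreasing in $r$ and takes values in $[0,\log N]$.

**Lemma 3 (Information in an Estimate).** *If $\widehat W$ is a function of an observation $O$, then*
$$S_W(r)\le\mathrm{MI}(W;O)+\frac d2\log\Big(1+\frac{\mathbb E\|W-\widehat W\|^2}{dr^2}\Big).$$

*Proof.* By the chain rule, $S_W(r)\le\mathrm{MI}(W;O)+\mathrm{MI}(W;W+rG\mid O)$. The last term is at most $\mathrm{Ent}(W-\widehat W+rG)-\mathrm{Ent}(rG)$. An isotropic Gaussian maximizes entropy for a given second moment. ∎

## 3 Small Particle Sets as Low-Dimensional Sets

Our flattening theorem is motivated by a count. A grid of spacing $n^{-1/2}$ in a unit cube of dimension $\varepsilon n$ has about $n^{\varepsilon n/2}$ points. The projection onto its span fixes every point and has squared Frobenius norm $\varepsilon n$. We show that every set of this size admits a nonlinear substitute for that projection.

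For a random vector $X$ with finitely many values, define the energy and displacement of a map by
$$\mathcal E(\phi)=\tfrac1n\mathbb E\|\nabla\phi(X)\|_F^2,\qquad \mathcal D(\phi)=\big(\mathbb E\|\phi(X)-X\|^2\big)^{1/2}.$$
The energy can be reduced on any range of scales over which $X$ carries little information.

**Lemma 4 (Energy Reduction).** *Let $0<\varepsilon_1<\varepsilon_3<1$. There is $\delta\in(0,1/2)$ such that the following holds for all fixed $M\ge1$ and $a>0$, and all large $n$. Suppose that $R>0$, $R'=n^{-a}R$, and*
$$S_X(R')-S_X(R)\le\varepsilon_1an\log n.\tag{4}$$
*Then, for each $\phi\in\mathcal A(M,R)$, there is $\phi'\in\mathcal A(2M,R')$ with*
$$\mathcal E(\phi')\le\max\{\varepsilon_3,\ \mathcal E(\phi)-\delta^4/2\},\qquad \mathcal D(\phi')\le\mathcal D(\phi)+R\sqrt n.$$

*Proof.* Fix $\varepsilon_2\in(\varepsilon_1,\varepsilon_3)$ and $\gamma=(\varepsilon_3-\varepsilon_2)/4$. Choose $\delta$ so small that
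$$(\varepsilon_3-2\gamma)\log(\gamma/\delta)\ge\varepsilon_2\log(1/\delta)+3.$$
This choice does not depend on $M$ or $a$.

*Step 1: Large energy gives large rank.* Replace $\phi$ by a minimizer of $\mathcal E$ on the segment from the identity to $\phi$. This increases neither $\mathcal E$ nor $\mathcal D$. Write $J=\nabla\phi$, evaluated at $X$ when no argument is shown. Comparison with the identity and the first-order condition give
$$\mathcal E(\phi)\le1,\qquad \mathbb E\|J\|_F^2\le\mathbb E\operatorname{tr}J.$$
If $\mathcal E(\phi)\le\varepsilon_3$, take $\phi'=\phi$.

Otherwise, let $\sigma$ be a uniformly chosen singular value of $J(X)$. Then $\mathbb E\sigma\ge\mathbb E\sigma^2=\mathcal E(\phi)$. By Cauchy–Schwarz,
$$\mathbb P(\sigma>\gamma)\ge(\mathcal E(\phi)-\gamma)^2/\mathcal E(\phi)\ge\varepsilon_3-2\gamma.$$
Consequently,
$$\tfrac12\mathbb E\log\det(I+\delta^{-2}JJ^\top)\ge\varepsilon_2n\log(1/\delta)+3n.\tag{5}$$

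*Step 2: Selection of a scale.* Put $\zeta=1/\log n$, $\Phi(x)=(\phi(x),\zeta x)$, and $Y=\Phi(X)\in\mathbb R^{2n}$. Apply Lemma 3 twice. First estimate $Y$ by $\Phi(X+sG)$. Then estimate $X$ by $\zeta^{-1}$ times the second block of $Y+sG'$. This yields
$$|S_Y(s)-S_X(s)|=O(n\log\log n)\qquad\text{for all }s>0.$$
Consider the scales $\zeta R,\ \delta\zeta R,\ \delta^2\zeta R,\dots$ that are at least $R'/\zeta$. There are $(1+o(1))a\log n/\log(1/\delta)$ of them. By (4), two consecutive scales $r$ and $s=\delta r$ satisfy
$$S_Y(s)-S_Y(r)\le\varepsilon_2n\log(1/\delta),\qquad R'/\zeta\le s<r\le\zeta R.\tag{6}$$

*Step 3: An entropy gain.* Let $Z=Y+sG'$ and $Z'=Z+r(JG,0)$. The chain rule gives
$$\mathrm{Ent}(Z')-\mathrm{Ent}(sG')=\mathrm{MI}(X;Z')+\tfrac12\mathbb E\log\det(I+\delta^{-2}JJ^\top).$$
Since $\mathbb E\|Z'-Y\|^2\le2nr^2$, Lemma 3 gives $\mathrm{MI}(X;Z')\ge S_Y(r)-n$. Also, $\mathrm{Ent}(Z)-\mathrm{Ent}(sG')=S_Y(s)$. Together with (5) and (6), this proves
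$$\mathrm{Ent}(Z')\ge\mathrm{Ent}(Z)+2n.\tag{7}$$

*Step 4: A test function with bounded Hessian.* Let $f_1=-s^2\log p_Z$, where $p_Z$ is the density of $Z$. Direct differentiation gives
$$\nabla f_1(y)=\mathbb E[sG'\mid Z=y],\qquad \nabla^2f_1(y)=I-s^{-2}\operatorname{Cov}(Y\mid Z=y)\preceq I.$$
In particular, $\mathbb E\|\nabla f_1(Z)\|^2\le2ns^2$. Cross-entropy is at least entropy, so (7) gives $\mathbb Ef_1(Z')-\mathbb Ef_1(Z)\ge2ns^2$.

Define $f_2(y)=\max_v\{f_1(v)-\|v-y\|^2\}$. The objective is strongly concave, and its maximizer satisfies
$$\nabla f_2(y)=2(v-y)=\nabla f_1(v),\qquad \nabla v=2\big(2I-\nabla^2f_1(v)\big)^{-1}.$$
From $\nabla^2f_1\preceq I$ we obtain $0\prec\nabla v\preceq2I$ and $\|v-y\|\le\|\nabla f_1(y)\|$. With Taylor's inequality for $f_1$, this gives
$$\|\nabla^2f_2\|\le2,\qquad \|\nabla f_2\|\le2\|\nabla f_1\|,\qquad f_1\le f_2\le f_1+\tfrac12\|\nabla f_1\|^2.$$
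Hence $f=P_sf_2$ satisfies
$$\mathbb Ef(Y+r(JG,0))-\mathbb Ef(Y)\ge\delta^2nr^2,\qquad \mathbb E\|\nabla f(Y)\|^2\le8ns^2.\tag{8}$$
By Lemma 2, $\|\nabla^2f\|\le2$, and $\nabla^2f$ is $(2/s)$-Lipschitz in Frobenius norm.

*Step 5: The update.* Let the subscript $1$ refer to the first block of $\mathbb R^{2n}$. For $0<\rho\le r$, set
$$\chi(x)=\mathbb E\nabla_1f\big(\Phi(x)+\rho(J(x)G,0)\big),\qquad A(x)=\mathbb E\nabla_{11}^2f\big(\Phi(x)+\rho(J(x)G,0)\big).$$
The derivative of $\mathbb Ef(Y+\rho(JG,0))$ with respect to $\rho^2$ is $\frac12\mathbb E\operatorname{tr}(J^\top AJ)$. By (8), we can choose $\rho$ so that
$$\mathbb E\operatorname{tr}(J^\top AJ)\ge2\delta^2n.\tag{9}$$

Lemma 2 bounds the derivative of $J$ in any unit direction by $M/R$ in Frobenius norm. Differentiating $\chi$ therefore gives
$$\|\nabla\chi-AJ\|\le2\zeta+2\rho M/R=O(\zeta).$$
In particular, $\chi$ is $3M$-Lipschitz for large $n$. The factors $A$ and $J$ are bounded in operator norm and $O(1/s)$-Lipschitz in Frobenius norm, so the same holds for $AJ$. Using (6), we obtain
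$$\|\nabla P_{R'}\chi-AJ\|_F=O(\zeta\sqrt n+R'\sqrt n/s)=o(\sqrt n).\tag{10}$$

Take $\phi'=\phi-\frac{\delta^2}2P_{R'}\chi$, which belongs to $\mathcal A(2M,R')$. By (9), $\|A\|\le2$, and $\mathcal E(\phi)\le1$,
$$\mathbb E\big\|J-\tfrac{\delta^2}2AJ\big\|_F^2\le n\mathcal E(\phi)-2\delta^4n+\delta^4n.$$
Together with (10), this proves the energy bound. Finally,
$$\|P_{R'}\chi(X)\|\le\|\nabla f(Y)\|+2r\|J\|_F+3MR'\sqrt n.$$
By (6) and (8), the right side has root mean square $o(R\sqrt n)$. ∎

The energy decrement does not depend on $M$, so a bounded number of applications suffices.

**Theorem 5 (Lipschitz Flattening).** *Let $0<\varepsilon<\varepsilon'<1$. There are $a\in(0,1/2)$ and $M\ge1$ such that, for large $n$, every set $\mathcal X\subset\mathbb R^n$ of at most $n^{\varepsilon n/2}$ points admits $\phi\in\mathcal A(M,n^{a-1/2})$ with*
$$\|\nabla\phi(x)\|_F^2\le\varepsilon'n,\qquad \|\phi(x)-x\|^2\le n^{1-a}\qquad\text{for every }x\in\mathcal X.$$

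*Proof.* Choose $\varepsilon<\varepsilon_1<\varepsilon_3<\varepsilon'$, and take $\delta$ from Lemma 4. Set $k=\lceil2/\delta^4\rceil$ and $M=2^k$. Choose an integer $m$ with $m(1-\varepsilon/\varepsilon_1)\ge k+2$. Put $a=1/(2m)$ and $R_j=n^{-ja}$.

Let $X$ have any distribution on $\mathcal X$. Since $0\le S_X\le\frac\varepsilon2n\log n$, condition (4) fails for at most $m\varepsilon/\varepsilon_1$ of the pairs $(R_j,R_{j+1})$ with $1\le j\le m-2$. It therefore holds for at least $k$ pairs. Starting from the identity, apply Lemma 4 to $k$ of them in increasing order of $j$. We obtain $\phi\in\mathcal A(M,n^{a-1/2})$ with $\mathcal E(\phi)\le\varepsilon_3$ and $\mathcal D(\phi)\le kn^{1/2-a}$.

Now define
$$\Gamma(\phi,x)=n^{-1}\|\nabla\phi(x)\|_F^2+n^{a-1}\|\phi(x)-x\|^2,$$
which is convex in $\phi$. For every distribution on $\mathcal X$, some map in the class has $\mathbb E\Gamma(\phi,X)\le\varepsilon_3+k^2n^{-a}<\varepsilon'$.

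Suppose that no map in the class satisfies $\Gamma(\phi,x)<\varepsilon'$ at all points of $\mathcal X$. Then the convex set $\{y\in\mathbb R^{\mathcal X}:y\ge\Gamma(\phi,\cdot)\text{ for some }\phi\}$ is disjoint from the open orthant $\{y<\varepsilon'\}$. A separating hyperplane gives a distribution with $\mathbb E\Gamma(\phi,X)\ge\varepsilon'$ for all $\phi$, a contradiction. ∎

Next, we turn this map into a likelihood.

## 4 Covariance Collapse for Arbitrary Rules

Fix a unit vector $u$. We seek a function whose value near a node $x$ is approximately $u^\top x$, but whose slope along $u$ is a smaller number $\theta$. When the ensemble contracts along $u$, this function still reports much of the initial spread. The Stein estimate applied to its square then sees too much curvature, and the contraction continues.

We use two standard inequalities. If $u$ is uniform on the unit sphere and $F$ is $M$-Lipschitz, then
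$$\mathbb E e^{\tau(F(u)-\mathbb EF)}\le e^{C\tau^2M^2/n}$$
for an absolute constant $C$ (Ledoux, 2001). For probability measures $P$ and $Q$, the Donsker–Varadhan inequality states that $\mathbb E_QF\le D_{KL}(Q\|P)+\log\mathbb E_Pe^F$.

**Lemma 6 (Recovering the Initial Coordinate).** *Fix $0<\varepsilon<\varepsilon'<1$, $\theta\in[0,1]$, and $D>0$. Put*
$$B=(1-\varepsilon')/\varepsilon',\qquad \sigma^2=\theta^2+(1-\theta)^2/B.$$
*For every set $\mathcal X$ of at most $n^{\varepsilon n/2}$ points, there are functions $F_u$ and vectors $w_u(x)$ with the following property. For each $x\in\mathcal X$, with probability $1-o(1)$ over a uniform unit vector $u$,*
$$\begin{gathered}\|w_u(x)\|\le\sigma+o(1),\qquad u^\top w_u(x)=\theta+o(1),\\ \sup_{\|y\|\le D}\big|F_u(x+y)-u^\top x-w_u(x)^\top y\big|=o(1).\end{gathered}\tag{11}$$

*Proof.* Take $\phi$ from Theorem 5. Let $\psi=\mathrm{id}-\phi$, $K=\nabla\psi$, and $\rho=n^{(a-1)/2}$. Define
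$$k(x)=\max\Big\{\frac{\operatorname{tr}K(x)}n,\frac{1-\varepsilon'}2\Big\},$$
$$F_u(x)=u^\top x-\frac{1-\theta}{k(x)}u^\top P_\rho\psi(x),\qquad w_u(x)=u-\frac{1-\theta}{k(x)}K(x)^\top u.$$
By Lemma 2, $k$ is $Mn^{-a}$-Lipschitz.

Fix $x\in\mathcal X$. Expanding $\|I-K(x)\|_F^2\le\varepsilon'n$ shows that $k(x)=\operatorname{tr}K(x)/n$ and
$$\frac{\|K(x)\|_F^2}{nk(x)^2}\le\frac{2k(x)-(1-\varepsilon')}{k(x)^2}\le\frac1{1-\varepsilon'}=1+\frac1B.$$
Since $\|K\|\le M+1$, concentration on the sphere gives, with probability $1-o(1)$,
$$u^\top K(x)u=k(x)+o(1),\qquad \|K(x)^\top u\|^2=\|K(x)\|_F^2/n+o(1).$$
The two assertions about $w_u(x)$ follow. Moreover,
$$\|P_\rho\psi(x)\|\le n^{(1-a)/2}+(M+1)\rho\sqrt n=o(\sqrt n),$$
so $u^\top P_\rho\psi(x)=o(1)$ with probability $1-o(1)$.

It remains to control the gradient on the whole ball around $x$. Put
$$\Delta(y)=K(y)-K(x),\qquad d_u(y)=\|\Delta(y)^\top u\|-\|\Delta(y)\|_F/\sqrt n.$$
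As a function of $u$, $d_u(y)$ is $2M$-Lipschitz and has nonpositive mean. Take $\tau=n^{1-a/2}$. The spherical inequality and Markov's inequality give, with probability at least $1-1/n$,
$$\log\mathbb E_{y\sim\mathcal N(x,\rho^2I)}e^{\tau d_u(y)}\le O(n^{1-a}).$$
If $\|x'-x\|\le D$, the KL divergence of $\mathcal N(x',\rho^2I)$ from $\mathcal N(x,\rho^2I)$ is at most $D^2n^{1-a}/2$. The Donsker–Varadhan inequality and Lemma 2 then give, simultaneously for all such $x'$,
$$\|\nabla(u^\top P_\rho\psi)(x')-K(x)^\top u\|\le O(n^{-a/2})+Mn^{-a}(D+\rho\sqrt n)=o(1).$$
Thus $u^\top P_\rho\psi(x+y)=u^\top K(x)y+o(1)$ uniformly for $\|y\|\le D$. Since $k$ is bounded below and $k(x+y)=k(x)+o(1)$, the last assertion follows. ∎

To obtain a globally log-concave likelihood, we use a convex envelope, as in Kirchheim and Kristensen (2001) and Azagra et al. (2018). Appendix A proves the form we need.

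**Lemma 7 (Interpolation Between Paraboloids).** *Let $f_0:\mathbb R^n\to[0,C_0]$ and $\eta,c_+>0$. There is $f:\mathbb R^n\to[0,C_0]$ such that $f+\frac\eta2\|\cdot\|^2$ is convex and $f-\frac{c_+}2\|\cdot\|^2$ is concave, with the following property. If $Q_-\le f_0\le Q_+$ for quadratics $Q_-,Q_+$ with Hessians $-\eta I$ and $c_+I$, then $Q_-\le f\le Q_+$.*

We can now prove the lower bound.

**Theorem 8 (Collapse of Every Small Rule).** *Let $0<\varepsilon<1$ and $b_*(\varepsilon,\kappa)<b<1$. There is $T_0$ such that the following holds for every $T>T_0$ and all sufficiently large $n$. For every admissible rule of size at most $n^{\varepsilon n/2}$, there is a likelihood satisfying Assumption 1 for which the solution of (3) exists on $[0,T]$, satisfies $\Sigma_t\preceq4I$ there, and has*
$$\lambda_{\min}(\Sigma_t)\le b\qquad\text{for all }t\in[T_0,T].$$

*Proof.* *Step 1: A reference trajectory.* Choose $s_*>0$ with $b_*<s_*^2<b$. Then $\kappa s_*^2+(\kappa-1)(1-\varepsilon)/\varepsilon>1$. Take $\varepsilon'\in(\varepsilon,1)$ so close to $\varepsilon$ that $\kappa s_*^2+(\kappa-1)B>1$, in the notation of Lemma 6.

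The choice $\theta=s_*/(s_*+B)$ gives $(1-\theta+\theta s_*)^2=(B+s_*^2)\sigma^2$. We can therefore choose $c,\eta>0$ with
$$c\sigma^2<c_+:=\kappa-1-\eta,\qquad s_*^2+c\Big(\frac{1-\theta}{\sqrt{1+\eta}}+\theta s_*\Big)^2>1.\tag{12}$$
Let $r_0=s_0=1$ and $\alpha_t=(1-\theta)r_t+\theta s_t$, where
$$\dot r_t=\tfrac12r_t\big(1-(1+\eta)r_t^2\big),\qquad \dot s_t=\tfrac12s_t\big(1-(1+\eta)s_t^2-c\alpha_t^2\big).$$
Then $(1+\eta)^{-1/2}\le r_t\le1$ and $0<s_t\le1$. By (12), $\dot s_t$ is bounded above by a negative constant whenever $s_t\ge s_*$. Hence $s_t\le s_*$ after some time $T_0$.

For any unit vector $u$, the matrix $L_t^*=r_tI+(s_t-r_t)uu^\top$ solves
$$\dot L_t^*=\tfrac12L_t^*\big(I-(1+\eta)L_t^{*\top}L_t^*-c\alpha_t^2uu^\top\big).\tag{13}$$

*Step 2: The likelihood.* Fix $\Lambda\ge1$, to be chosen at the end. Constants $C$ below do not depend on $\Lambda$, $T$, or $n$. Let $g$ be the even function with $g(0)=0$ whose derivative equals $cy$ on $[0,\Lambda]$, then decreases to zero with slope $-\eta/(2\sigma^2)$, and vanishes afterwards. Thus $0\le g\le C\Lambda^2$, and $g(y)=cy^2/2$ for $|y|\le\Lambda$.

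Let $\mathcal X$ consist of the points $(j/n)v$, where $1\le j\le n$ and $v$ is a node of the rule with $\|v\|\le2\sqrt n$. Its size is at most $n^{1+\varepsilon n/2}$. Apply Lemma 6 with an exponent between $\varepsilon$ and $\varepsilon'$ and a large constant $D\ge2\Lambda+2$. Let $f$ be the function that Lemma 7 produces from $f_0=g\circ F_u$.

We claim that, whenever (11) holds at $x$,
$$f(x')=g\big(u^\top x+w_u(x)^\top(x'-x)\big)+o(1)\qquad\text{for }\|x'-x\|\le D/2.\tag{14}$$
Indeed, consider $y\mapsto g(u^\top x+w_u(x)^\top(y-x))$. By (12), for large $n$ its weak Hessian lies between $-\eta I$ and $c_+I$. It agrees with $f_0$ up to $o(1)$ on the ball of radius $D$ about $x$. Take its tangent paraboloids at $x'$ with Hessians $-\eta I$ and $c_+I$, and shift them down and up by that error. They enclose $f_0$ within distance $D/2$ of $x'$. Farther away, they lie below $0$ and above $\sup g$, respectively, if $D$ is large in terms of $g,\sigma,\eta,c_+$. Lemma 7 now gives (14).

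Write $\xi_u=u^\top\xi$, and define the error along the reference trajectory by
$$e_t(\xi)=f(L_t^*\xi)-\tfrac c2\alpha_t^2\xi_u^2.$$
Take $u$ uniform and independent of $\xi$. For fixed $t$, choose $j$ with $|j/n-r_t|\le1/n$, and put $x=(j/n)\xi$. Admissibility gives $\mathbb E\|\xi\|^2=n$ and $\operatorname{Var}\|\xi\|^2=2n$. Hence, with probability $1-o(1)$, we have $\|\xi\|\le2\sqrt n$, condition (11) holds at $x$, and
$$L_t^*\xi=x+(s_t-r_t)\xi_uu+O(n^{-1/2}).$$
If also $|\xi_u|\le\Lambda$, then (11) and (14) give $f(L_t^*\xi)=g(\alpha_t\xi_u)+o(1)$, so $e_t(\xi)=o(1)$. In all cases, $|e_t(\xi)|\le C(\Lambda^2+\xi_u^2)$.

The variable $\xi_u$ converges in law to $\mathcal N(0,1)$, and its fourth moment is exactly $3$. Therefore $\mathbb E[\xi_u^4\mathbf 1_{|\xi_u|>\Lambda}]$ converges to its Gaussian value, which is at most $Ce^{-\Lambda^2/4}$. Averaging the preceding bounds over $u$ and $t$ shows that, for large $n$, some $u$ satisfies
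$$\int_0^T\|e_t\|_2\,dt\le CTe^{-\Lambda^2/8}.\tag{15}$$

Fix this $u$. Convolving $f$ with a sufficiently narrow Gaussian makes it smooth and preserves its range, its Hessian bounds, and (15) with a larger $C$. Then
$$\ell(x)=\tfrac\eta2\|x\|^2+f(x)$$
satisfies Assumption 1. Since $\ell\ge0$, $e^{-\ell}$ is the likelihood of a binary observation. Finally, $f\ge0$ and $\nabla^2f\preceq\kappa I$ imply $\|\nabla f\|^2\le2\kappa f\le C\Lambda^2$.

*Step 3: The flow follows the reference trajectory.* Let $d_t=\|\mu_t\|+\|L_t-L_t^*\|_F$. The gradient bound gives
$$f(\mu_t+L_t\xi)=\tfrac c2\alpha_t^2\xi_u^2+\tilde e_t(\xi),\qquad \|\tilde e_t\|_2\le\|e_t\|_2+C\Lambda d_t.$$
The rule is exact on the quadratic terms, so (3) becomes
$$\dot\mu_t=-L_t\big((1+\eta)L_t^\top\mu_t+\mathbb E[\xi\tilde e_t(\xi)]\big),$$
$$\dot L_t=\tfrac12L_t\big(I-(1+\eta)L_t^\top L_t-c\alpha_t^2uu^\top-H(\tilde e_t)\big).$$
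While $d_t\le1$, we have $\|L_t\|\le2$. Subtracting (13) and using (2) gives
$$d_t\le C\int_0^t(\Lambda d_{t'}+\|e_{t'}\|_2)\,dt'.$$
By Grönwall's inequality and (15),
$$d_t\le CT\exp(C\Lambda T-\Lambda^2/8).$$
Choose $\Lambda$ so that this is less than $\sqrt b-s_*<1$. The solution then exists on $[0,T]$ with $\|L_t\|\le2$. For $t\ge T_0$,
$$\lambda_{\min}(\Sigma_t)^{1/2}\le\|L_tu\|\le s_t+d_t\le\sqrt b.\qquad∎$$

When $\varepsilon\le1-1/\kappa$, the level $b$ can be arbitrarily small. The next section shows that this range cannot be enlarged.

## 5 Two-Resolution Rules

This section constructs a rule that attains $b_*$. Let $\Lambda=\lceil\log n\rceil$. For a mesh $h$ dividing $\Lambda$, partition $\mathbb R$ into two tails and intervals of length $h$ covering $[-\Lambda,\Lambda]$. On each cell, replace the standard Gaussian measure by its three-point Gauss quadrature rule. That rule has positive weights, has its nodes inside the cell, and preserves the cell's moments through degree five. The resulting distribution on $\mathbb R$ is symmetric.

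The *coarse rule* uses $h=\Lambda^{-2}$ and has $n^{o(1)}$ nodes. The *fine rule* uses $h=1/(\Lambda\lceil\sqrt n\rceil)$ and has $n^{1/2+o(1)}$ nodes. For $0<p<p'<1$, define the law of $\xi$ as follows.

1. Put each index in a set $\mathcal F\subset\{1,\dots,n\}$ independently with probability $p$, and condition on $|\mathcal F|\le p'n$.
2. Draw the coordinates independently, using the fine rule on $\mathcal F$ and the coarse rule elsewhere.
3. Multiply by an independent orthogonal matrix $O$ whose columns $o_i$ give $\mathbb E\sum_io_i^{\otimes4}$ its value under Haar measure. By Carathéodory's theorem, $O$ needs at most $n^4+1$ values.

This description specifies a deterministic list of nodes and weights. The rule is a mixture of admissible rules, so it is admissible. Its size is at most
$$(n^4+1)\,2^n\,n^{(1/2+o(1))p'n}\,n^{o(n)}=n^{(p'+o(1))n/2}.\tag{16}$$

**Proposition 9 (Hessian Estimates of the Two-Resolution Rule).** *There are numbers $\omega_n\to1/p-1$ such that, for every smooth $f$ and constant matrix $Q$ with $0\preceq\nabla^2f\preceq Q$, and every unit vector $u$,*
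$$\operatorname{tr}H(f)\ge0,\qquad -\omega_n\bar Q\le u^\top H(f)u\le u^\top Qu+\omega_n\bar Q,$$
*where $\bar Q=(\operatorname{tr}Q+2u^\top Qu)/(n+2)$.*

*Proof.* We first omit the rotation. If $Y$ is symmetric with unit variance and $g$ is convex, then
$$\mathbb E[(Y^2-1)g(Y)]\ge0.\tag{17}$$
Indeed, $Y^2$ and the even part of $g$ are both nondecreasing in $|Y|$, so their covariance is nonnegative. Applying (17) to one coordinate at a time, given $\mathcal F$ and the other coordinates, proves the trace bound.

Next, we replace the fine coordinates by Gaussian ones. Given $\mathcal F$, let $\bar\xi_i$ be the Gaussian barycenter of the cell of $\xi_i$ for $i\in\mathcal F$, and let $\bar\xi_i=\xi_i$ otherwise. The replacement preserves the law of $\bar\xi$ and all conditional moments through degree five. In both models, $y=\xi-\bar\xi$ has independent centered coordinates, with
$$\mathbb Ey_i^4\le h^4+16\,\mathbb E[G_1^4\mathbf 1_{|G_1|>\Lambda}]=o(n^{-2}).$$
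The first-order Taylor polynomial of $f$ at $\bar\xi$ contributes equally to $H(f)$ in the two models. The remainder lies in $[0,y^\top Qy/2]$, and
$$\mathbb E(y^\top Qy)^2\le3\max_i\mathbb Ey_i^4\,(\operatorname{tr}Q)^2.$$
By (2), the replacement changes $u^\top H(f)u$ by $o(1)\operatorname{tr}Q/n$.

The same Taylor argument at the origin gives $|u^\top H(f)u|\le3\operatorname{tr}Q$ for each fixed $\mathcal F$. The event $|\mathcal F|>p'n$ has exponentially small probability. Removing the conditioning therefore also changes $u^\top H(f)u$ by $o(1)\operatorname{tr}Q/n$.

We are left with independent coordinates. Each has the law of a variable $Y$ that is Gaussian with probability $p$ and coarse otherwise. Define
$$k_1(y)=\mathbb E[Y\mathbf 1_{Y>y}],\qquad k_2(y)=\mathbb E[(Y^2-1)(Y-y)_+].$$
Taylor's formula gives $\mathbb E[Yg(Y)]=\int g'k_1$ and $\mathbb E[(Y^2-1)g(Y)]=\int g''k_2$. The first is the zero-bias identity of Goldstein and Reinert (1997). Both kernels integrate to one. With $\varphi$ the standard Gaussian density, Appendix B shows that
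$$k_1^2/\varphi\to\varphi,\qquad k_2\to\varphi\qquad\text{in }L^1(\mathbb R).\tag{18}$$

We represent both kernels on the Gaussian part of the mixture. Set
$$\tau_i=\mathbf 1_{i\in\mathcal F}\frac{k_1(\xi_i)}{p\varphi(\xi_i)},\qquad \rho_i=\mathbf 1_{i\in\mathcal F}\frac{k_2(\xi_i)}{p\varphi(\xi_i)},\qquad v_i=\tau_iu_i.$$
Then $\mathbb E\tau_i=\mathbb E\rho_i=1$. The two identities and independence give
$$u^\top H(f)u=\mathbb E[v^\top\nabla^2f(\xi)v]-\sum_iu_i^2\,\mathbb E[(\tau_i^2-\rho_i)\partial_{ii}f(\xi)].$$
Put $D=\sum_iu_i^2Q_{ii}$ and $\omega=\mathbb E(\tau_1^2-\rho_1)_+$. The first term lies in $[0,\ u^\top Qu+(\mathbb E\tau_1^2-1)D]$. The second, including its sign, lies in $[-\omega D,\ \mathbb E(\rho_1-\tau_1^2)_+D]$. Since $\mathbb E\tau_1^2-1+\mathbb E(\rho_1-\tau_1^2)_+=\omega$,
$$-\omega D\le u^\top H(f)u\le u^\top Qu+\omega D.$$
By (18),
$$\omega=\int\Big(\frac{k_1^2}{p\varphi}-k_2\Big)_+\longrightarrow\frac1p-1.$$

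Finally, the rotation preserves the trace bound and replaces $D$ by $\sum_i(o_i^\top u)^2o_i^\top Qo_i$. The Haar average of this expression is $\bar Q$. The earlier errors are $o(1)\bar Q$ and can be absorbed into $\omega_n$. ∎

The error in Proposition 9 involves the average variance, which also evolves. We cancel it by tracking the smallest variance together with the determinant.

**Theorem 10 (Uniform Covariance Bounds).** *Let $1-1/\kappa<\varepsilon\le1$ and $0<b<b_*(\varepsilon,\kappa)$. For large $n$, there is an admissible rule of size at most $n^{\varepsilon n/2}$ such that, for every likelihood satisfying Assumption 1, the solution of (3) exists for all time and satisfies*
$$b^{1/(\kappa b)}I\preceq\Sigma_t\preceq\frac1{\kappa b}I,\qquad \frac1T\int_0^T\lambda_{\min}(\Sigma_t)\,dt\ge b$$
*for all $t\ge0$ and $T>0$.*

*Proof.* Put $\beta=1-\kappa b\in(0,1)$. The assumption on $b$ says that $(\kappa-1)(1/\varepsilon-1)<\beta$. Choose $p<p'<\varepsilon$ with $(\kappa-1)(1/p-1)<\beta$. For large $n$, (16) gives the required size, and $(\kappa-1)\omega_n\le\beta$.

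By (3), $\dot\Sigma_t=L_t(I-L_t^\top L_t-H(\ell_t))L_t^\top$. The extreme eigenvalues of $\Sigma_t$ are locally Lipschitz. Each satisfies
$$\frac d{dt}\log\lambda=1-\lambda-u^\top H(\ell_t)u$$
almost everywhere, where $u$ is a corresponding unit eigenvector of $L_t^\top L_t$.

Let $\bar\lambda=\operatorname{tr}\Sigma_t/n$ and $y=n^{-1}\log\det\Sigma_t$. Proposition 9 with $Q=(\kappa-1)L_t^\top L_t$ gives
$$\frac d{dt}\log\lambda_{\max}\le1-\kappa b\lambda_{\max},\qquad \frac d{dt}\log\lambda_{\min}\ge1-\kappa\lambda_{\min}-\beta\bar\lambda,\qquad \dot y\le1-\bar\lambda.$$
The first inequality proves the upper bound on $\Sigma_t$. The third gives $y\le0$, because $\bar\lambda\ge e^y$ and $y(0)=0$.

Define $W=\log\lambda_{\min}-\beta y$. Then $W(0)=0$ and
$$\dot W\ge\kappa(b-\lambda_{\min}).\tag{19}$$
Since $\log\lambda_{\min}\le y\le0$,
$$\log\lambda_{\min}\le W\le\kappa b\log\lambda_{\min}\le0.\tag{20}$$
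Integrating (19) and using $W\le0$ proves the bound on the time average.

The first inequality in (20) gives $\dot W\ge\kappa(b-e^W)$, so $W\ge\log b$. The second then gives $\lambda_{\min}\ge b^{1/(\kappa b)}$. With $L_t$ bounded, the equation for $\mu_t$ has at most linear growth, since $\mathbb E\xi=0$ and $\nabla\ell$ is Lipschitz. The solution is therefore global. ∎

## 6 Optimal Number of Particles

We now combine the two bounds. Define
$$v_n(\varepsilon,\kappa)=\sup_\xi\ \inf_\ell\ \inf_T\ \frac1T\int_0^T\lambda_{\min}(\Sigma_t)\,dt.$$
Here $\xi$ ranges over admissible rules of size at most $n^{\varepsilon n/2}$, $\ell$ satisfies Assumption 1, and $T>0$ lies in the interval of existence of (3).

**Theorem 11 (Sharp Particle Complexity).** *For every $\kappa>1$ and $0<\varepsilon\le1$,*
$$\lim_{n\to\infty}v_n(\varepsilon,\kappa)=\max\Big\{0,\ 1-\frac{1-1/\kappa}{\varepsilon}\Big\}.$$

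*Proof.* Theorem 10 gives $\liminf v_n\ge b_*$ when $b_*>0$, and this bound is trivial otherwise. For $\varepsilon<1$, Theorem 8 gives $\limsup v_n\le b+4T_0/T$ for every $b\in(b_*,1)$ and $T>T_0$. Let $T\to\infty$ and then $b\downarrow b_*$. For $\varepsilon=1$, the choice $\ell=\frac{\kappa-1}2\|x\|^2$ gives $\Sigma_t\to I/\kappa$ for every rule, and $b_*=1/\kappa$. ∎

A positive, dimension-free lower bound on the variance thus costs $n^{(1-1/\kappa+o(1))n/2}$ particles. Recovering the constant $1/\kappa$ of the exact flow, in time average, costs $n^{(1+o(1))n/2}$. In particular, every admissible family of size $e^{O(n)}$ collapses on some likelihood, even when $\kappa=1.01$.

**Remark 12 (Effect on the KL Divergence).** Under Assumption 1, every one-dimensional conditional density of the posterior is at most $\sqrt{\kappa/(2\pi)}$. The same then holds for every one-dimensional marginal. Projecting onto the direction of smallest variance gives
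$$D_{KL}(q_t\,\|\,p(\cdot|z))\ge-\tfrac12\log\big(e\kappa\lambda_{\min}(\Sigma_t)\big).$$
Below the threshold, the error in this one marginal can therefore be made arbitrarily large.

**Remark 13 (Scope of the Lower Bound).** The likelihood in Theorem 8 depends on the rule, and collapse is proved on arbitrarily long finite intervals. The dimensions required by the proof are very large, so there is no conflict with low-dimensional experiments. The theorem does not cover negative weights or particles redrawn at random. It also relies on the Stein estimate: a weighted average of true Hessians, with positive weights summing to one, preserves (1) for any number of particles.

## 7 Conclusions

We determined the particle complexity of the derivative-free Gaussian Fisher–Rao particle flow over all admissible rules. Theorem 5 shows that a set of $n^{\varepsilon n/2}$ points behaves, under Lipschitz maps, like a set of dimension $\varepsilon n$. Theorem 8 converts this into a log-concave likelihood on which the ensemble loses variance. Theorem 10 shows that a two-resolution rule loses no more than is necessary in time average. A better choice of positive cubature rule therefore cannot make this flow both tractable and uniformly nondegenerate in high dimension. It remains open what can be gained from negative weights, and how large the dimension must be before the lower bound takes effect.

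## Appendix A

This appendix contains the proof of Lemma 7.

*Proof.* Let $h$ be the infimum of all quadratics with Hessian $c_+I$ that lie above $f_0$. Then $f_0\le h\le C_0$, and $h-\frac{c_+}2\|\cdot\|^2$ is concave. Put $\tilde h=h+\frac\eta2\|\cdot\|^2$, let $\hat h$ be its largest convex minorant, and define $f=\hat h-\frac\eta2\|\cdot\|^2$.

We have $f\le h\le\min\{C_0,Q_+\}$. The functions $\frac\eta2\|\cdot\|^2$ and $Q_-+\frac\eta2\|\cdot\|^2$ are convex minorants of $\tilde h$. Hence $f\ge\max\{0,Q_-\}$.

For each $y$, the function
$$x\mapsto\tfrac12\big(\hat h(x+y)+\hat h(x-y)\big)-\tfrac{c_++\eta}2\|y\|^2$$
is convex. It lies below $\tilde h$, because $\hat h\le\tilde h$ and $\tilde h-\frac{c_++\eta}2\|\cdot\|^2$ is concave. It therefore lies below $\hat h$. Thus the continuous function $f-\frac{c_+}2\|\cdot\|^2$ is midpoint concave, and hence concave. ∎

## Appendix B

This appendix establishes the limits (18).

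*Proof.* Both kernels are linear in the law of $Y$, and both equal $\varphi$ for a Gaussian variable.

By (17), $k_2\ge0$, and it has integral one. The coarse rules converge weakly to the Gaussian and all have fourth moment $3$. Uniform integrability gives $k_2\to\varphi$ pointwise, and Scheffé's lemma gives convergence in $L^1$.

By symmetry, it suffices to consider $k_1$ on $[0,\infty)$, where it is nonincreasing. It equals $\varphi$ at every cell boundary, because each cell's first moment is preserved. The coarse cells have length $\Lambda^{-2}$, so
$$e^{-1/\Lambda}\le k_1(y)/\varphi(y)\le e^{1/\Lambda}\qquad\text{for }0\le y\le\Lambda.$$

For the tail, the conditional law of $\Lambda(G_1-\Lambda)$ given $G_1>\Lambda$ has density proportional to $\exp(-y-y^2/(2\Lambda^2))$ on $(0,\infty)$. Its moments converge to those of the exponential distribution. The zeros of its third orthogonal polynomial therefore converge, so the three tail nodes lie in $[\Lambda,\Lambda+C/\Lambda]$.

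The kernel of the coarse rule is at most $\varphi(\Lambda)$ on this interval and vanishes beyond it. Hence $k_1/\varphi$ is uniformly bounded. It converges pointwise to one, and dominated convergence gives $k_1^2/\varphi\to\varphi$ in $L^1$. ∎
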